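# Optimal Regret in Constant Space for Multi-armed Bandits, and the Price of an Unknown Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits with $K$ arms when the player has only $O(1)$ words of memory and so cannot keep a record for each arm. Liau, Price, Song and Yang gave a policy whose regret exceeds the classical $\sum_i \log T/\Delta_i$ by a nearly logarithmic factor in the ratio of the gaps. They conjectured that this factor is unavoidable. We disprove the conjecture. For a known horizon $T$, we give one constant-space policy whose regret is both $O(\sum_i \log(e+T\Delta_i^2)/\Delta_i)$ and $O(\sqrt{KT})$. The constants are universal, and the bounds hold for every $K$, $T$ and instance. For an unknown horizon, each of $O(\sum_i\log T/\Delta_i)$ and $O(\sqrt{KT})$ remains attainable, but we prove that they cannot be attained together, even with $\sqrt K$ bits. A policy that stays within a factor $A$ of the minimax rate at all times loses a factor of order $\log\log K/\log A$ in the logarithmic bound on some instance. Our policies match this trade-off.

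## I. Introduction

In a multi-armed bandit problem, a player repeatedly chooses one of $K$ actions and sees only the reward of her choice. One may picture $K$ coins of unknown bias, with a unit payment for each head. She wants to toss the best coin nearly all the time, but must toss the others to find out which one it is. Standard policies keep a tally for every coin. When the actions are routes or configurations and the learner is a small device, these tallies may not fit in memory. A player with a few registers cannot even remember which coins she has already found to be poor.

Without a memory constraint the problem is well understood. Let $\Delta_i$ be the gap between the best mean and the mean of arm $i$. Regret of order $\sum_i\log T/\Delta_i$ is achievable [2], and is asymptotically necessary for coins with biases bounded away from 0 and 1 [1]. The worst-case regret is of order $\sqrt{KT}$ [3], [4].

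Bandits with finite memory go back to Robbins [8] and Cover [9], who considered the long-run average reward with two arms. Liau, Price, Song and Yang [10] studied regret with many arms and $O(1)$ words. Their policy scans the arms repeatedly at increasing precision and pays in every scan to reject the poor arms again. They conjectured that the resulting extra factor is inherent.

This leaves two questions. Does constant space cost more than a constant factor in finite-time regret? And can one constant-space policy attain the logarithmic and the worst-case rates together?

For a known horizon, we show that one policy attains both rates. It runs only $O(\log T)$ scans, at exponentially increasing precision, and tests at low confidence in each. A scan may miss the best arm, but a miss can be repaired in the next scan, so long runs of misses are very unlikely. For an unknown horizon, the conjecture is still false, but attaining both rates has an iterated-logarithmic cost. We prove matching upper and lower bounds on this cost.

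Section II sets up the model and Section III reviews earlier results. Section IV gives the policy and its guarantees, and Section V gives the lower bound. All proofs are in the appendices.

## II. Model and problem formulation

### A. Bandit model

Arm $i\in\{1,\dots,K\}$ yields i.i.d. rewards in $[0,1]$ with unknown mean $\mu_i$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. Several arms may be optimal. We assume that some arm is not, and write $\Delta_{\min}$ for the smallest positive gap. If arm $I_t$ is played in round $t$, the expected regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Delta_{I_t}.$$
Throughout, $T\ge2$, sums over $i$ run over the suboptimal arms, and $\log$ is the natural logarithm. We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$.

### B. Memory model

As in [10], a word has $O(\log(KT))$ bits and a reward fits in a word. Arbitrary real rewards can be handled by replacing each reward $X$ with a Bernoulli$(X)$ bit [21]. A *constant-space* policy uses $O(1)$ words, including all its counters. A policy is *anytime* if it does not use $T$.

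Our lower bound holds in a more generous model. A *$B$-bit policy* carries a state in $\{0,1\}^B$ between rounds. Its choice of arm and its state update may depend arbitrarily on the round number and on an independent random seed. Neither is charged to memory.

We seek bounds that are uniform in $K$, $T$ and the gaps. A limit as $T\to\infty$ on a fixed instance would not answer our questions. Its lower-order terms could hide any dependence on the instance, and a single word would eventually hold more than $K$ bits.

## III. Prior work

### A. Policies with unrestricted memory

The UCB1 policy [2] has regret $O(\sum_i\log T/\Delta_i)$. Auer and Ortner [5] improved the logarithm to $\log(e+T\Delta_i^2)$. MOSS [4] has regret $O(\sqrt{KT})$, as does its anytime version [6]. For Gaussian rewards and a known horizon, Lattimore [7] obtained both kinds of guarantee with one policy, together with a further refinement of the logarithm and the exact asymptotic constant. All these policies store statistics for every arm.

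### B. Policies with limited memory

Liau et al. [10] gave constant-space policies with regret
$$O\Big(\sum_i\frac{1}{\Delta_i}\Big(\log^{\gamma}\frac1{\Delta_i}+\frac{\log(\Delta_i/\Delta_{\min})}{\gamma\log\log(\Delta_i/\Delta_{\min})}\Big)\log T\Big)$$
for any $\gamma>0$. Their Conjecture 5.4 is that the extra factor cannot be improved: on a suitable distribution over instances, every constant-space policy should have regret
$$\Omega\Big(\sum_i\frac1{\Delta_i}\cdot\frac{\log(\Delta_i/\Delta_{\min})}{\log\log(\Delta_i/\Delta_{\min})}\cdot\log T\Big).\tag{1}$$
They proposed $\Delta_i=i/K$ as the hard case.

Later work limits the number of stored arms [11], or the number of passes over a stream of arms [12], [13], [14]. It shows in particular that $\sqrt{KT}$ regret is attainable up to logarithmic factors with few stored arms. Huang, Lyu, Zhu and Huang [15] show that near-minimax regret with $B$ bits needs $\Omega(K/B)$ batches. We know of no earlier constant-space policy that attains either classical finite-time rate up to a universal constant. Unlike the lower bounds of [12]–[15], ours restricts neither passes nor batches.

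## IV. New constant-space bandit policies

### A. The Screen–Challenge–Exploit policy

The policy, $\mathtt{SCE}$, works in epochs. Its only parameter is a step rule $\phi:\{0,1,\dots\}\to\{1,2,\dots\}$, which defines
$$s_0=0,\qquad h_r=\phi(s_{r-1}),\qquad s_r=s_{r-1}+h_r,\qquad \epsilon_r=2^{-s_r}.$$
Epoch $r$ starts with a *leader* whose gap is typically $O(\epsilon_{r-1})$. It looks for an arm with gap $O(\epsilon_r)$. For $0\le k\le s_r$, define
$$\lambda_{r,k}=h_r+\big\lceil\log_2(1+\min\{k,s_r-k\})\big\rceil,\qquad n_{r,k}=8\lambda_{r,k}4^k,$$
and let $N_r=n_{r,s_r}=8h_r/\epsilon_r^2$.

**Exploration:** A sweep visits the arms in order, holding one candidate and an estimate $\theta$ of its mean. *Screening* drops an arm as soon as it appears to be below $\theta$. An arm that survives then *challenges* the candidate, and replaces it if it stays clearly above $\theta$. The bar in a challenge is lowered slightly at each stage. This makes a late rejection unlikely, whatever the mean of the arm.

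**Exploitation:** The player compares the reward collected by the sweep with what the leader would have earned. Whenever the sweep falls too far behind, she pauses it and plays the leader.

> **Algorithm 1: $\mathtt{SCE}(\phi)$**
>
> Set the leader $a\leftarrow1$. For $r=1,2,\dots$:
>
> 1. Play $a$ for $N_r$ rounds. Set $n\leftarrow N_r$ and let $m$ be the mean reward.
> 2. Set $\tau\leftarrow0$ and $S\leftarrow0$. Initialize Algorithm 2 with $b\leftarrow a$ and $\theta\leftarrow m$.
> 3. Until the sweep ends, do the following in each round.
>    - **Exploit** if $\tau(m-\epsilon_{r-1})-S>n\epsilon_{r-1}$: play $a$, and update the count $n$ and the mean $m$.
>    - **Explore** otherwise: make the next play of the sweep, add 1 to $\tau$, and add the reward to $S$.
> 4. Set $a\leftarrow b$.

> **Algorithm 2: the sweep of epoch $r$**
>
> Set $j\leftarrow0$. Each mean below refers to the current batch only. For $i=1,\dots,K$:
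>
> 1. **Screen.** For $k=0,\dots,s_r$, play $i$ for $n_{r,k}$ rounds. If the mean is below $\theta-2^{-k}$, go to the next arm.
> 2. **Challenge.** Set $j\leftarrow j+1$. Let $\kappa$ be the least integer $k\ge0$ with $8^kN_r\ge\epsilon_r^{-2}\log_2j$. For $k=0,\dots,\kappa$, play $i$ for $8^kN_r$ rounds. If the mean is below $\theta+(1+2^{-k})\epsilon_r$, go to the next arm.
> 3. **Promote.** Set $b\leftarrow i$, and set $\theta$ to the mean of the last batch.

The policy stores three arm indices and a fixed number of counters and reward sums. Each mean is stored as a sum and a count. It therefore uses $O(1)$ words.

Several ingredients have precedents. Scanning against a stored threshold, and refining the precision by polylogarithmic factors, are from [10]. Offsetting geometrically growing epochs by an error probability that falls at a faster geometric rate is the accounting used by Nayyar, Kalathil and Jain [16]. There the decay comes from per-arm sample means, and here it comes from repeated chances to replace the leader. Staged challenges appear in streaming best-arm identification [17], [18]. Pausing exploration when it falls behind a baseline is the device of conservative bandits [19].

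### B. Regret analysis

We use the following standard consequences of Hoeffding's lemma and Ville's inequality.

**Fact 1.** Let $X_1,X_2,\dots$ be an adapted sequence in $[0,1]$. Let $M_n$ be either $\sum_{u\le n}(X_u-\mathbb E[X_u\mid\mathcal F_{u-1}])$ or its negative. For $y,\alpha>0$,
$$\mathbb P\Big(\max_{u\le n}M_u\ge y\Big)\le e^{-2y^2/n},\qquad \mathbb E\sup_{n\ge0}(M_n-\alpha n)\le\frac1{8\alpha}.$$

For integers $d\ge1$, let $H(d)=\max\{1,\lfloor\log_{32}d\rfloor\}$.

**Theorem 1** (Regret of $\mathtt{SCE}$). *The following hold for every $K$ and every instance.*

*(i) Suppose $T$ is known. Put $u=\max\{0,\lceil\log_4(T/K)\rceil\}$ and $v=\lceil\log_4T\rceil$. Let $\phi(s)=H(u-s)$ for $s<u$, $\phi(s)=H(v-s)$ for $u\le s<v$, and $\phi(s)=1$ otherwise. Then*
$$R(T)\lesssim\min\Big\{\sum_i\frac{\log(e+T\Delta_i^2)}{\Delta_i},\ \sqrt{KT}\Big\}.$$

*(ii) The anytime policy with $\phi(s)=H(s+1)$ satisfies, for all $T$,*
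$$R(T)\lesssim\sum_i\frac{\log T}{\Delta_i}.$$

*(iii) Let $h\ge1$ be an integer and $\ell_i=\log\log(16/\Delta_i)$. The anytime policy with $\phi\equiv h$ satisfies, for all $T$,*
$$R(T)\lesssim\min\Big\{\sum_i\Big(1+\frac{\ell_i}{h}\Big)\frac{32^h+\log T}{\Delta_i},\ 32^h\sqrt{KT}\Big\}.$$

The proof is in Appendix A.

*Remark 1.* Parts (i) and (ii) rule out any unbounded extra factor, and so disprove the conjecture of [10] for both known and unknown horizons. For $\Delta_i=i/K$, the conjectured bound (1) is of order $K\log^2K\log T/\log\log K$. The regret of $\mathtt{SCE}$ is $O(K\log K\log T)$.

## V. A lower bound for unknown horizons

With $h=1$, part (iii) is minimax optimal at all times but loses an iterated logarithm in the gap-dependent bound. This loss is necessary. A policy that is nearly minimax at all times must keep returning to every arm that looks optimal. With little memory, it must separate these arms from the poor ones on every return, without knowing the scale of each poor arm's gap.

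**Theorem 2.** *There are universal constants $c,K_0>0$ such that the following holds. Let $K\ge K_0$, $T\ge K^4$ and $2\le A\le\log K$. Consider a $B$-bit policy with $B\le\sqrt K$ that satisfies $R(t)\le A\sqrt{Kt}$ for all $t\le T$ on all Bernoulli instances. Then there is a Bernoulli instance with means in $[1/4,1/2]$, $\Delta_{\min}\ge K^{-1/8}$ and $\sum_i1/\Delta_i\ge K$, on which*
$$R(T)\ge c\,\frac{\log\log K}{\log A}\sum_i\frac{\log T}{\Delta_i}.$$

The proof is in Appendix B. It uses the many-scales argument for sequential tests [20], [22], in a form with exponentially small failure probability. Its first step, that optimal arms must be sampled, is close to an argument in [15].

*Remark 2.* The bound is tight once $A$ exceeds a universal constant. Take the largest $h$ for which Theorem 1(iii) guarantees $A\sqrt{Kt}$. Then $h$ is of order $\log A$ and $32^h\lesssim\log T$. On every instance with $\Delta_{\min}\ge K^{-1/8}$, the gap-dependent bound in (iii) matches Theorem 2 up to a constant.

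*Remark 3.* The loss is caused by the memory limit. With $O(K)$ words, an anytime MOSS index satisfies
$$R(T)\lesssim\min\Big\{\sqrt{KT},\ \frac K{\Delta_{\min}}+\sum_i\frac{\log T}{\Delta_i}\Big\}.\tag{2}$$
Appendix C recalls the argument. Take $T=\lceil\exp(K^{1/4})\rceil$ with $K$ large. Then $O(1)$ words hold fewer than $\sqrt K$ bits, so Theorem 2 applies to constant-space policies. On the same instances, (2) is $O(\sum_i\log T/\Delta_i)$.

## VI. Conclusion

When the horizon is known, a constant number of words suffices to attain the logarithmic and minimax rates together. When it is unknown, either rate is attainable, and the cost of combining them is the iterated logarithm of Theorem 2. We have not optimized the constants. We also leave open whether the finer logarithmic terms of [7] can be attained in constant space.

## Appendix A. Proof of Theorem 1

Let the policy run forever. Each epoch is finite, because its sweep has bounded length and the exploitation test fails once $n\epsilon_{r-1}\ge\tau$. Within epoch $r$ we write $h,s,\epsilon,N,\lambda_k,n_k$ without the index $r$, and put $\eta=\epsilon_{r-1}=2^h\epsilon$.

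Since $\lambda_k\ge1$ and $|\lambda_{k+1}-\lambda_k|\le1$,
$$2\le n_{k+1}/n_k\le8.\tag{3}$$
During a sweep, $\theta$ changes only at promotions, and each promotion raises it by more than $\epsilon$. Let $\theta_0$ be its initial value. Every batch uses fresh rewards, so Fact 1 applies to it conditionally on the past.

### A. Quality of the leader

**Lemma 1.** *Condition on the history at the start of the screening of arm $i$ in (a), and at the start of its challenge in (b) and (c).*

*(a) If $\mu_i\ge\theta$, screening drops the arm with probability at most $3e^{-16h}$.*

*(b) If $\mu_i\ge\theta+3\epsilon$, then with probability at least $1-2e^{-16h}$ the arm is promoted and the new threshold is at least $\mu_i-\epsilon$.*

*(c) Call a promotion proper if $\mu_i$ exceeds the threshold it challenged. The length of the $j$th challenge is at most*
$$V+10\epsilon^{-2}\log_2j\cdot\mathbf 1\{\text{proper promotion}\},$$
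*where $V\ge0$ has conditional mean $O(N)$.*

*Proof.* (a) Stage $k$ drops the arm with probability at most $e^{-16\lambda_k}$. The sum over $k$ is at most $2e^{-16h}\sum_{x\ge1}e^{-16\log_2x}\le3e^{-16h}$.

(b) The probability that some batch mean is below $\mu_i-\epsilon$ is at most $\sum_{k\ge0}e^{-16h8^k}\le2e^{-16h}$. Otherwise every mean is at least $\theta+2\epsilon$, and every stage is passed.

(c) A complete challenge has length at most $\frac87 8^\kappa N\le2N+10\epsilon^{-2}\log_2j$. Let $V=2N$ after a proper promotion, and let $V$ be the length of the challenge otherwise.

A rejection at stage $k$ takes at most $2\cdot8^kN$ rounds. For $k\ge1$, it requires the mean of batch $k-1$ to exceed that of batch $k$ by more than $2^{-k}\epsilon$. So the former exceeds $\mu_i+2^{-k-1}\epsilon$, or the latter is below $\mu_i-2^{-k-1}\epsilon$. This has probability at most
$$2\exp(-2\cdot8^{k-1}N\epsilon^24^{-k-1})\le2e^{-2^{k-1}}.$$
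Rejections therefore contribute $O(N)$ to the mean of $V$.

An improper promotion requires the last batch, of size $n'=8^\kappa N$, to have mean at least $\mu_i+\epsilon$. It contributes at most $2n'e^{-2n'\epsilon^2}\le\epsilon^{-2}\le N$. ∎

Let $D_r$ be the gap of the leader at the end of epoch $r$, so that $D_0\le1$. In epoch $r$ put
$$Z=\max\{\epsilon,\ D_{r-1},\ \mu^*-\theta_0\}.$$
Write $\|\cdot\|_7$ for the $L^7$ norm.

**Lemma 2.** *For every $r$, $\|D_r\|_7\lesssim\epsilon_r$. In epoch $r$, $\|Z\|_7\lesssim\eta$.*

*Proof.* Let $Y$ be the largest absolute estimation error among $\theta_0$ and the means of the stage-$\kappa$ batches played in the sweep. In the $j$th challenge, this batch has at least $\epsilon^{-2}\max\{8,\log_2j\}$ samples. Hence for $y\ge1$,
$$\mathbb P(Y>y\epsilon)\le2e^{-16y^2}+2\sum_{j\ge1}e^{-y^2(8+\log_2j)}\lesssim e^{-8y^2}.$$
It follows that $\|Y\|_7\lesssim\epsilon$.

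Fix an optimal arm, and let $F$ be the event that $\theta<\mu^*-3\epsilon$ after its visit. By Lemma 1(a) and (b), the probability of $F$ given the earlier epochs is at most $5e^{-16h}\le2^{-7(h+1)}$.

The final candidate has mean at least the final threshold minus $Y$. That threshold is at least $\mu^*-3\epsilon$ outside $F$, and is always at least $\theta_0\ge\mu^*-D_{r-1}-Y$. Thus
$$D_r\le3\epsilon+2Y+\mathbf 1_FD_{r-1}.$$
Minkowski's inequality gives
$$\frac{\|D_r\|_7}{\epsilon_r}\le C+\frac12\cdot\frac{\|D_{r-1}\|_7}{\epsilon_{r-1}},$$
and the first claim follows by induction. The second follows from $Z\le\epsilon+D_{r-1}+Y$. ∎

### B. Regret of one epoch

Let $W$ be the sum of the gaps of the arms played in the exploration rounds of epoch $r$ up to time $T$. Let $\mathcal G$ be the history at the end of step 1 of the epoch, which determines $Z$. For a suboptimal arm, let $k_i$ be the integer with $\Delta_i/8<2^{-k_i}\le\Delta_i/4$. Define
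$$q_i=\min\{1,(4Z/\Delta_i)^4\},\qquad g_r=\frac{\log(1+T\epsilon_r^2)}{\epsilon_r}\,\mathbf 1\{4\epsilon_r>\Delta_{\min}\}.$$

**Lemma 3.**
$$\mathbb E[W\mid\mathcal G]\lesssim g_r+\sum_{i:\,k_i\le s}\frac{\lambda_{k_i}}{\Delta_i}+\frac{hZ^2}{\epsilon^4}\sum_i\Delta_iq_i.$$

*Proof.* All probabilities are conditional on $\mathcal G$. Throughout the sweep, $\theta\ge\mu^*-Z$.

*Screening.* If $\Delta_i\le4Z$, then $q_i=1$, and screening takes at most $2N$ rounds by (3).

If $\Delta_i>4Z$, then $k_i\le s$. Passing a stage $k\ge k_i$ requires a mean of at least $\mu^*-Z-2^{-k}\ge\mu_i+\Delta_i/2$. By (3), the expected number of screening rounds is at most
$$2n_{k_i}+\sum_{k=k_i}^{s-1}8n_ke^{-n_k\Delta_i^2/2}\lesssim\lambda_{k_i}/\Delta_i^2.$$
Such an arm passes the last stage with probability at most $e^{-N\Delta_i^2/2}\le(\epsilon/\Delta_i)^4\le q_i$.

In both cases arm $i$ challenges with probability at most $q_i$. Screening and the terms $V$ of Lemma 1(c) therefore cost
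$$O\Big(\sum_{i:\,k_i\le s}\lambda_{k_i}/\Delta_i+N\sum_i\Delta_iq_i\Big).$$
This is within the claimed bound, since $Z\ge\epsilon$. It remains to sum $10\Delta_i\epsilon^{-2}\log_2j$ over the proper promotions whose challenges begin by time $T$. Call a challenge *early* if it begins with $\mu^*-\theta>4\epsilon$, and *late* otherwise.

*Late challenges.* A proper promotion needs $\theta<\mu^*$, so at most four are late, and each of these has $\Delta_i<4\epsilon$. Every challenger has been played at least $N$ times in screening, so $j\le T/N\le T\epsilon^2$. The contribution is $O(g_r)$. It is zero when $4\epsilon\le\Delta_{\min}$.

*Early challenges.* Let $J$ be their number. They precede all late challenges, so each has $\log_2j\le J$. An early challenger with gap at most $\epsilon$ has mean above $\theta+3\epsilon$. By Lemma 1(b), with probability at least $1/2$ it raises $\theta$ to at least $\mu^*-2\epsilon$, which ends the early challenges. The expected number of such challengers is thus at most 2, and
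$$\mathbb E[J\mid\mathcal G]\le2+\sum_{i:\,\Delta_i>\epsilon}q_i.$$

At most $Z/\epsilon$ early challenges end in a promotion. A proper one promotes an arm whose gap is at most $\Delta^-$, the largest gap smaller than $Z$ (possibly zero). We have $\Delta^-\le\sum_i\Delta_iq_i$. We also have $\Delta^-\le(Z/\epsilon)\Delta_i$ whenever $\Delta_i>\epsilon$. The expected contribution is therefore at most
$$\frac{10Z}{\epsilon^3}\,\Delta^-\,\mathbb E[J\mid\mathcal G]\le\frac{30Z^2}{\epsilon^4}\sum_i\Delta_iq_i.\qquad∎$$

Let $R_r$ be the expected regret incurred in epoch $r$ up to time $T$, and put
$$\Gamma_r(k)=\lambda_{r,k}\mathbf 1\{k\le s_r\}+32^{h_r}4^{-|s_{r-1}-k|}.$$

**Lemma 4.** *For every $r$,*
$$R_r\lesssim g_r+\sum_i\frac{\Gamma_r(k_i)}{\Delta_i},\tag{4}$$
$$R_r\lesssim T\epsilon_{r-1}.\tag{5}$$

*Proof.* Count the rounds of step 1 as exploitation rounds. View the exploitation rewards of the epoch as a prefix of an infinite i.i.d. sequence with mean $\mu_a$ and running means $m_n$. If $\bar n$ of them are drawn by time $T$, then $R_r=\mathbb E[W+D_{r-1}\bar n]$.

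*Proof of (4).* Let $i_w$ and $X_w$ be the arm and reward of the $w$th exploration round. Put
$$M=\sup_{\tau\ge0}\sum_{w\le\tau}(\mu_{i_w}-X_w-\eta/2),\qquad M'=\sup_{n\ge0}n(m_n-\mu_a-\eta/4).$$
Given the earlier epochs, Fact 1 bounds their means by $1/(4\eta)$ and $1/(2\eta)$.

Suppose $\bar n>N$, and consider the last decision to exploit up to time $T$. It was taken with $n=\bar n-1$. If $m_n>\mu_a+\eta/2$, then $n\le4M'/\eta$. Otherwise the exploitation test gives
$$n\eta<\tau(\mu^*-\eta/2)-S\le W+M.$$
In all cases $\bar n\le N+1+(4M'+M+W)/\eta$. Since $N\ge32/\eta^2$,
$$R_r\le\mathbb E\big[(1+D_{r-1}/\eta)W+2ND_{r-1}\big].$$

Now $D_{r-1}\le Z$. Also $D_{r-1}\le\sum_i\Delta_iq_i$, because $q_a=1$ if the leader $a$ is suboptimal. So $R_r$ is at most a constant times the expectation of $(1+Z/\eta)$ multiplied by the bound of Lemma 3.

By Lemma 2, $\mathbb E[1+Z/\eta]\lesssim1$ and
$$\mathbb E[(1+Z/\eta)Z^2q_i]\lesssim\eta^2\min\{1,\eta^4/\Delta_i^4\}.$$
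Finally,
$$\frac{h\eta^2\Delta_i}{\epsilon^4}\min\Big\{1,\frac{\eta^4}{\Delta_i^4}\Big\}=\frac{h16^h}{\Delta_i}\min\Big\{\frac{\Delta_i^2}{\eta^2},\frac{\eta^2}{\Delta_i^2}\Big\}\lesssim\frac{32^h4^{-|s_{r-1}-k_i|}}{\Delta_i}.$$
This proves (4).

*Proof of (5).* Let $Y'=\sup_{n\ge N}(\mu_a-m_n)^+$. Fact 1 with $\alpha=\eta/2$ gives $\mathbb EY'\le\eta/2+1/(4\eta N)\le\eta$.

Suppose the epoch explores at least once by time $T$. Just before its last such round the exploitation test failed, so at that moment
$$\tau\mu^*-S\le n\eta+\tau(\eta+\mu^*-m_n)\le T(\eta+D_{r-1}+Y').$$
The last round adds at most $1\le N\eta\le T\eta$ to the left side. Hence the sum of $\mu^*-X_w$ over the exploration rounds of the epoch up to time $T$ is at most $T(2\eta+D_{r-1}+Y')$.

Whether a round explores is decided before its reward is seen, so this sum has mean $\mathbb EW$. Also $\bar n\le T$. Lemma 2 now gives (5). ∎

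### C. Summing over epochs

We first record that
$$\sum_rg_r\lesssim\min\Big\{\sqrt T,\ \frac{\log(e+T\Delta_{\min}^2)}{\Delta_{\min}}\Big\}.\tag{6}$$
For the first bound, use $\log(1+y)\le\min\{y,4y^{1/4}\}$ and split $\sum_s2^s\log(1+T4^{-s})$ at $2^s=\sqrt T$. Both parts are geometric. For the second, let $\bar s$ be the largest $s$ with $2^s<4/\Delta_{\min}$. For $s\le\bar s$,
$$\log(1+T4^{-s})\le\log(1+T\Delta_{\min}^2)+(\bar s-s)\log4.$$
Multiplying by $2^s$ and summing gives the claim.

Let $r_T$ be the first $r$ with $4^{s_r}\ge T$. Since $N_{r_T}\ge T$, no later epoch is reached. By (4) and (6),
$$R(T)\lesssim\frac{\log(e+T\Delta_{\min}^2)}{\Delta_{\min}}+\sum_i\frac1{\Delta_i}\sum_{r\le r_T}\Gamma_r(k_i).\tag{7}$$

For the worst-case bounds we may assume $T>K$, since $R(T)\le T$. From $\lambda_{r,k}\le h_r+s_r-k$ we get $2^k\Gamma_r(k)\lesssim32^{h_r}2^{s_{r-1}}$ for every $k$. Also $1/\Delta_i\le2^{k_i}$. Let $r^\circ$ be the first $r$ with $4^{s_r}\ge T/K$. Using (4) up to $r^\circ$ and (5) afterwards,
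$$R(T)\lesssim\sqrt{KT}+K\sum_{r\le r^\circ}32^{h_r}2^{s_{r-1}}.\tag{8}$$

Below we use that $H(d)\le d$, that $32^{H(d)}\le32d$, and that $\log(1+d)\lesssim H(d)$.

### D. $T$ is known

Since $H(d)\le d$, the sequence $s_r$ takes the values $u$ and $v$. Thus $s_{r^\circ}=u$ and $s_{r_T}=v$. The sum in (8) is at most $32\sum_{s<u}(u-s)2^s\lesssim\sqrt{T/K}$, which gives the worst-case bound.

For the other bound, fix $i$, and put $k=k_i$ and $L=(v-k)^+$. Then $L\lesssim\log(e+T\Delta_i^2)$. By (7), it suffices to show that $\sum_{r\le r_T}\Gamma_r(k)\lesssim1+L$.

We have $32^{h_r}\le32(L+|s_{r-1}-k|)$, and the $s_{r-1}$ are distinct integers. The second terms of $\Gamma_r(k)$ therefore sum to $O(1+L)$.

The first terms occur only when $k\le s_r\le v$, and then $\lambda_{r,k}\lesssim h_r+\log(2+L)$. These epochs are of three kinds.

- The first of them has $32^{h_r}\le32(L+h_r)$, so it contributes $O(1+L)$.
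- At most $2\sqrt L$ others start within distance $\sqrt L$ below $u$ or $v$.
- Each remaining one has $\log(2+L)\lesssim h_r$.

The steps $h_r$ of the last two kinds add up to at most $L$. The total is $O(1+L+\sqrt L\log(2+L))=O(1+L)$. This proves (i).

### E. $T$ is unknown

For (ii), every $r\le r_T$ has $s_{r-1}<\log_4T$, so $32^{h_r}\lesssim\log T$. The second terms of $\Gamma_r(k)$ sum to $O(\log T)$. Since $s_r\le2s_{r-1}+1$, we have $\lambda_{r,k}\le h_r+1+\log_2(1+s_r)\lesssim h_r$. The first terms sum to $O(s_{r_T})=O(\log T)$. Now apply (7).

For (iii), the sum in (8) is $O(32^h\sqrt{T/K})$. Moreover $r_T\le1+(\log_4T)/h$ and $\lambda_{r,k_i}\lesssim h+\ell_i$. Hence
$$\sum_{r\le r_T}\Gamma_r(k_i)\lesssim(h+\log T)(1+\ell_i/h)+32^h,$$
and (7) completes the proof. ∎

## Appendix B. Proof of Theorem 2

Throughout, $K$ is sufficiently large. Put $Q=\lfloor\frac18\log_2K\rfloor$ and $x=(\log Q)/88\ge1$.

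Draw a type for each arm independently. Type $d\in\{2,\dots,Q\}$ has probability $\pi_d=2^{-d}$ and mean $\frac12-2^{-d}$. Type 0 has the remaining probability $\pi_0\ge\frac12$ and mean $\frac12$.

Call an instance *typical* if each type $d$ occurs between $0.99\pi_dK$ and $1.01\pi_dK$ times. Since $\pi_dK\ge K^{7/8}$, this has probability $1-o(1)$. A typical instance has $\Delta_{\min}\ge K^{-1/8}$ and $K\le\sum_i1/\Delta_i\le1.01KQ$.

Let $\beta=\lceil10^8A^2\rceil$. A *window* is an interval $(t,\beta t]\subseteq[1,T]$ with $t=K^2\beta^w$ for an integer $w\ge0$. The windows are disjoint, and there are $\Omega(\log T/\log A)$ of them. Fix one, and let $n_i$ be the number of plays of arm $i$ in it. Call the window *thorough* if at most a tenth of the type-0 arms have $n_i<K$.

### A. Windows must be thorough

**Lemma 5.** *On each typical instance, the window is thorough with probability at least $1/2$.*

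*Proof.* Let $\mathbb P$ be the law under the instance and $O$ its set of optimal arms, so that $|O|\ge0.49K$. For $i\in O$, let $\mathbb P_i$ be the law when $\mu_i$ is raised by $\gamma=0.01\sqrt{K/t}$. Let $E_i=\{n_i<K\}$.

In the raised instance, $E_i$ forces regret at least $\gamma\beta t/2$ by time $\beta t$. Hence
$$\mathbb P_i(E_i)\le\frac{2A\sqrt{K\beta t}}{\gamma\beta t}\le0.02.$$

Stop the process at the $K$th play of $i$ in the window, or at time $\beta t$ if that comes first. The stopped history determines $E_i$. By the chain rule, the relative entropy of its law under $\mathbb P$ with respect to its law under $\mathbb P_i$ is at most $4\gamma^2(\mathbb ET_i+K)$, where $T_i$ counts the plays of $i$ up to time $t$. The average of this bound over $O$ is at most
$$4\gamma^2\Big(\frac t{0.49K}+K\Big)\le1.3\cdot10^{-3}.$$
By the inequalities of Pinsker and Jensen, the average of $\mathbb P(E_i)$ over $O$ is at most $0.02+0.03$. Markov's inequality finishes the proof. ∎

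### B. Thorough windows are costly

Give each arm a fresh sequence of rewards for use in the window.

**Lemma 6.** *Fix the seed and a state $z\in\{0,1\}^B$. Draw the instance and the reward sequences, and run the window from state $z$. The probability that the instance is typical, the window is thorough, and $\sum_i\Delta_in_i<xKQ/2$ is $O(Qe^{-2K^{3/5}})$.*

*Proof.* Let $\Lambda_{i,d}(n)$ be the likelihood ratio of type $d$ to type 0 for the first $n$ rewards of arm $i$. Under type $d$, its logarithm is a random walk whose steps have mean at most $4\cdot4^{-d}$ and variance at most $16\cdot4^{-d}$. By Kolmogorov's inequality, for every $y>0$,
$$\mathbb P\Big(\max_{n\le y4^d}\log\Lambda_{i,d}(n)>4y+40\sqrt y\ \Big|\ \text{type }d\Big)\le0.01.$$

Put $y_0=10^{-4}$. Call a type-$d$ arm *regular* if $\Lambda_{i,d}(n)\le2$ for all $n\le y_04^d$, and $\Lambda_{i,d}(n)\le e^{44x}=\sqrt Q$ for all $n\le x4^d$. Independently across arms, an arm is regular of type $d$ with probability at least $0.98\pi_d$. By Hoeffding's inequality, except with probability $Qe^{-2K^{3/5}}$, each type $d\ge2$ has at least $0.9\pi_dK$ regular arms.

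The transcript $\mathcal T$ of the window determines the sets
$$U_d=\{i:\ n_i\le y_04^d,\ \Lambda_{i,d}(n_i)\le2\},$$
$$V_d=\{i:\ y_04^d<n_i\le x4^d,\ \Lambda_{i,d}(n_i)\le\sqrt Q\}.$$
For a set $U$ of arms, let $f_d(U)$ be its number of type-$d$ arms divided by $\pi_dK$.

The seed and initial state are fixed, so the likelihood of $\mathcal T$ factorizes over the arms. Given $\mathcal T$, the types are therefore independent, and the odds of type $d$ against type 0 for arm $i$ are $(\pi_d/\pi_0)\Lambda_{i,d}(n_i)$. Consequently,
$$\mathbb E[f_d(U_d)\mid\mathcal T]\le2\,\mathbb E[f_0(U_d)\mid\mathcal T],\qquad \mathbb E[f_d(V_d)\mid\mathcal T]\le\sqrt Q\,\mathbb E[f_0(V_d)\mid\mathcal T].$$

Apply Hoeffding's inequality, given $\mathcal T$, to the fewer than $4Q$ counts involved. Except with probability $8Qe^{-2K^{3/5}}$, each is within $K^{4/5}$ of its conditional mean. Each normalized count is then within $\xi=K^{-3/40}$ of its conditional mean.

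Suppose that no exceptional event occurs, the instance is typical, and the window is thorough. Arms in $U_d$ have $n_i<K$, so $f_0(U_d)\le0.101$ and
$$f_d(U_d)\le2(0.101+\xi)+\xi\le0.21.$$
An arm belongs to at most $1+\log_4(x/y_0)$ of the sets $V_d$. Hence
$$\sum_df_d(V_d)\le\sqrt Q\,\big[1.01(1+\log_4(x/y_0))+Q\xi\big]+Q\xi=o(Q).$$

A regular type-$d$ arm outside $U_d\cup V_d$ has $n_i>x4^d$, and so costs more than $x2^d$. Therefore
$$\sum_i\Delta_in_i\ge xK\sum_{d=2}^Q\big(0.9-0.21-f_d(V_d)\big)\ge xKQ/2.\qquad∎$$

### C. Completing the proof

The actual state at the start of the window depends on the instance, but it takes one of at most $2^{\sqrt K}$ values. Take a union bound in Lemma 6 over these values, and average over the seed. The event of Lemma 6 then has probability $o(1)$ in the actual run.

Together with Lemma 5, this shows that with probability at least $1/3$ the instance is typical and the window costs at least $xKQ/2$. Summing over the windows, some typical instance has
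$$R(T)\gtrsim xKQ\,\frac{\log T}{\log A}\gtrsim\frac{\log\log K}{\log A}\sum_i\frac{\log T}{\Delta_i}.\qquad∎$$

## Appendix C. Proof of (2)

This is the usual MOSS analysis [4], [6]. Let $m_{i,n}$ be the mean of the first $n$ rewards of arm $i$. In round $t$, an arm played $n$ times has index $m_{i,n}+b(t,n)$, where
$$b(t,n)=\sqrt{(4/n)\log^+(t/(Kn))}.$$
Unplayed arms have infinite index, and an arm of largest index is played.

For a fixed optimal arm $*$, let $Z_t=\sup_{n\ge1}(\mu^*-m_{*,n}-b(t,n))^+$. Applying Fact 1 on each range $2^k\le n<2^{k+1}$ gives
$$\mathbb P(Z_t>z)\le\sum_{k\ge0}e^{-2^kz^2}(K2^{k+1}/t)^2\lesssim\frac{K^2}{t^2z^4}.$$
The rounds with $Z_t\ge\Delta_{I_t}/2$ thus cost at most
$$2\sum_{t\le T}\mathbb E\big[Z_t\mathbf 1\{Z_t\ge\Delta_{\min}/2\}\big]\lesssim\sum_{t\le T}\min\Big\{\sqrt{\frac Kt},\frac{K^2}{t^2\Delta_{\min}^3}\Big\}\lesssim\min\Big\{\sqrt{KT},\frac K{\Delta_{\min}}\Big\}.$$

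Any other play of a suboptimal arm $i$, after its first, requires $b(T,n)>\Delta_i/4$ or $m_{i,n}>\mu_i+\Delta_i/4$. The expected number of such $n$ is $O(\Delta_i^{-2}\log(e+T\Delta_i^2/K))$. This gives the gap-dependent bound.

For the worst-case bound, the arms with $\Delta_i\le\sqrt{K/T}$ cost at most $\sqrt{KT}$ in total. In the rounds just counted, every other arm costs $O(\sqrt{T/K})$. ∎
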